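\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\sg}{\sigma}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\begin{document}

\title{Convergence of a Markov Chain Approximation for Optimal Risk Control
and Dividend Policies: A Proof by Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Jin, Yin, and Zhu that the
values of their approximating Markov chains converge to the value of a
one-dimensional regime-switching problem with regular and singular controls.
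We assume that the data are continuous, that the marginal utility of
dividends is nonnegative and nonincreasing, and that the drift and volatility
are Lipschitz near the points where the volatility can vanish. Convergence
holds at each continuity point of the value function, as the mesh tends to
zero and then the truncation level tends to infinity. The original statement
leaves the regularity of the data unspecified, and an example shows that the
Lipschitz condition cannot simply be omitted. The proof uses an exact
identity for a quadratic spline of the discrete value function, together with
It\^o's formula. It needs no weak convergence argument, relaxed controls,
time rescaling, or viscosity solutions.

\vskip 0.2in\noindent{\bf Key Words.} Singular control, dividend policy,
regime switching, Markov chain approximation, spline, verification.
\end{abstract}

\section{Introduction}\label{sec:intro}

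Since \cite{Finetti}, an insurer's performance has often been measured by the
discounted dividends that it pays before ruin; see \cite{AsmussenT} for the
diffusion model. When reinsurance and changes of regime are included,
explicit solutions are rare. For this setting \cite{JYZ} constructed an
approximating controlled Markov chain. Their main result, Theorem~4.9, is
that the value of the chain converges to the value of the original problem.

Their proof follows \cite{KushnerD}. Dividend processes need not be tight, so
time is first stretched, as in \cite{KushnerM} and \cite{BudhirajaR}. One
then passes to relaxed controls, proves tightness, identifies the limit, and
undoes the time change. The opposite inequality calls for a chattering lemma
and a further approximation of controls. \cite{Cohen} showed that, in
singular control, the weak-M1 topology can replace time stretching, within
the same compactness approach. A second route is that of \cite{BarlesS},
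followed for a related dividend problem by \cite{PierreVW}. It requires the
dynamic programming principle in continuous time and a comparison theorem for
viscosity solutions. A third route, due to \cite{Krylov}, perturbs the
coefficients and mollifies. It gives error bounds for Bellman equations; for
domains with boundary see \cite{DongK} and \cite{PicarelliRR}, the latter
assuming a barrier function.

In this work, the discrete value function itself serves as a verification
function. Let $v$ be this function, $h$ the mesh, and $\phi$ the quadratic
spline whose derivative interpolates the difference quotients of $v$ at the
midpoints of the grid. For every point $y$, with nearest node $\xi$,
\[
\big(\tfrac12\sg^2D^2v+b^+D^+v-b^-D^-v\big)(\xi)
=\tfrac12(\sg^2+\delta)\phi''(y)+b\phi'(y),\qquad 0\le\delta\le2h|b|,
\]
where $\delta$ is explicit and does not depend on $v$. The left side is the
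upwind operator of the scheme. There is no remainder, so no smoothness
estimate for $v$ is needed to control one. We apply It\^o's formula to $\phi$
along a companion process that has the slightly larger variance and shares
the noise and the controls of the surplus. The two processes start $h^{1/3}$
apart. With high probability they stay close and never meet, which settles
the order in which they reach zero. A companion above the surplus gives the
lower bound for $v$, and a companion below gives the upper bound. Apart from
elementary stochastic calculus and finite-state dynamic programming, we use
only the existence of solutions to equations with continuous coefficients.

The closest earlier idea is Krylov's: turn a discrete solution into a test
function, at the price of perturbed coefficients. It is classical that
upwinding adds diffusion of order $h$ (\citealp{WarmingH}), although we know
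of no earlier use of the exact identity above. Taking the logarithm of the
distance between two solutions is a standard way of showing that they do not
meet; see \cite{YamadaO} for results of this kind. The replacement of
singular controls by large bounded rates is also standard
(\citealp[Chapter~VIII]{FlemingS}).

The statement in \cite{JYZ} has to be made precise before it can be proved.
We take continuous data, a nonnegative nonincreasing marginal utility, and
coefficients that are Lipschitz near the zeros of the volatility. This covers
continuous nondegenerate coefficients as well as locally Lipschitz degenerate
ones. We retain the continuity assumption on the value function, and we let
the truncation level tend to infinity after the mesh has tended to zero.
Remark~\ref{rem:compare} compares the two formulations.

Section~\ref{sec:form} sets up the control problem and
Section~\ref{sec:alg} the chain. Section~\ref{sec:conv} proves convergence.
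Section~\ref{sec:exm} tests the assumptions on two examples, and
Section~\ref{sec:rmk} comments on the scope of the method.

\section{Formulation}\label{sec:form}

Let $\M$ be a finite set of regimes, $U$ a compact set of retention levels,
and $r>0$. The surplus obeys
\begin{equation}\label{state}
dX(t)=b(X(t),\al(t),u(t))\,dt+\sg(X(t),\al(t),u(t))\,dW(t)-dZ(t),
\end{equation}
with $X(0^-)=x>0$, $\al(0)=\ell$, and $Z(0^-)=0$, up to the ruin time
$\tau=\inf\{t\ge0:X(t)\le0\}$. The regime $\al$ jumps from $\ell$ to
$\iota\ne\ell$ with intensity $q_{\ell\iota}(X(t))$, and
$q_{\ell\ell}=-\sum_{\iota\ne\ell}q_{\ell\iota}$. The expected payoff of
$\pi=(u,Z)$ up to a stopping time $\theta\le\tau$ is
\begin{equation}\label{payoff}
J_\theta(x,\ell,\pi)=E\Big[\int_0^\theta e^{-rt}f(X(t),\al(t),u(t))\,dt
+\int_{[0,\theta]}e^{-rt}c(X(t^-),\al(t))\,dZ(t)\Big].
\end{equation}
An {\em admissible} policy is given together with a filtered probability
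space satisfying the usual conditions, a Brownian motion $W$, and a
nonexplosive solution $(X,\al)$. We require that $u$ be progressively
measurable and $U$-valued, that $Z$ be adapted, c\`adl\`ag, and
nondecreasing, that $X\ge0$ up to and including $\tau$, and that
\eqref{payoff} be finite when $\theta=\tau$ and $f,c$ are replaced by
$|f|,|c|$. The value function is
\[
V(x,\ell)=\sup_{\pi\text{ admissible}}J_\tau(x,\ell,\pi).
\]
The following assumptions are in force in Sections~\ref{sec:alg}
and~\ref{sec:conv}.
\begin{itemize}
\item[(H1)] The functions $b,\sg,f,c,q_{\ell\iota}$ are continuous in
$(x,u)\in[0,\infty)\times U$, and each $c(\cdot,\ell)$ is nonnegative and
nonincreasing.
\item[(H2)] If $x\ge0$ and $\sg(x,\ell,u_0)=0$ for some $u_0\in U$, then
$b(\cdot,\ell,u)$ and $\sg(\cdot,\ell,u)$ are Lipschitz on a neighborhood of
$x$ in $[0,\infty)$, uniformly in $u\in U$.
\end{itemize}

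\begin{rem}\label{rem:compare}
(a) \cite{JYZ} assume that $c$ is nonincreasing, that $V$ is continuous, and
that \eqref{state} is weakly well posed under piecewise constant controls. We
do not use the last assumption. They describe the utility of dividends as
nondecreasing, which we express by $c\ge0$. They state no regularity of the
data, but their passages to the limit use continuity, and their equation
(4.4) divides by $\sg$. Condition (H2) is void when $\sg$ has no zeros.
Example~\ref{exm:fail} shows that the theorem fails if (H2) is omitted.

(b) We allow weak solutions, as their convergence proof does. For locally
Lipschitz $b$ and $\sg$ one may instead admit only policies adapted to
$(W,\al)$, as in their Section~2. Our proof is then unchanged, because the
only policy that it constructs is of this kind.

(c) Their payoff has $\al(t^-)$ in place of $\al(t)$. The two agree if $c$
does not depend on the regime, as in their examples, or if no lump sum is
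paid exactly at a switch. Otherwise $\al(t^-)$ would let the insurer observe
a switch and still be rewarded at the old rate, which their chain does not
permit.
\end{rem}

\section{Numerical Algorithm}\label{sec:alg}

We recall the chain of \citet[Section~3]{JYZ}. Fix a truncation level $B>0$
and a mesh $h$ with $B/h$ an integer. The states are $(\xi,\ell)$ with
$\xi\in\{0,h,\dots,B+h\}$ and $\ell\in\M$. The chain stops at $\xi=0$. From
$B+h$ it returns at once to $B$; this reflection may earn either nothing or
$c(B+h,\ell)h$. For $0<\xi\le B$ the controller chooses between two kinds of
step. A dividend step moves at once to $\xi-h$ and earns $c(\xi,\ell)h$. For
a regular step with control $u$, put
\[
\lambda^\pm=\frac{\sg^2}{2h^2}+\frac{b^\pm}{h},\qquad
\Lambda=\lambda^++\lambda^--q_{\ell\ell},\qquad
\Delta t^h=\frac1{\Lambda+r},
\]
with coefficients evaluated at $(\xi,\ell,u)$ and $b^\pm=\max\{\pm b,0\}$.
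This step earns $f\Delta t^h$ and leads to $(\xi\pm h,\ell)$ or
$(\xi,\iota)$, $\iota\ne\ell$, with probabilities $\lambda^\pm/\Lambda$ and
$q_{\ell\iota}/\Lambda$. Write $P^u$ for its transition operator. Its
discount factor $\beta$ may be either of the two that occur in \cite{JYZ}:
\begin{itemize}
\item[(D1)] $\beta=e^{-r\Delta t^h}$, as in their dynamic programming
equation, under their assumption that $\sup_{\xi,\ell,u}\Delta t^h\to0$ as
$h\to0$, for each $B$;
\item[(D2)] $\beta=1-r\Delta t^h$, which corresponds to their finite
difference equation, with no further assumption. (If $\Lambda=0$, then
$\beta=0$ and $P^u$ is immaterial.)
\end{itemize}
Merging each run of instantaneous steps with the next regular step gives an
ordinary discounted problem with finitely many states. Hence the value
$v=V_B^h$ satisfies
\begin{equation}\label{dpe}
v(\xi,\ell)=\max\Big\{\max_{u\in U}\big[\beta P^uv(\xi,\ell)+f\Delta t^h\big],\
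v(\xi-h,\ell)+c(\xi,\ell)h\Big\},\qquad0<\xi\le B.
\end{equation}

Extend $v(\cdot,\ell)$ to all nodes $\xi\in h\mathbb Z$, by zero on the left
and by $v(B+h,\ell)$ on the right. Set
$D^\pm v(\xi,\ell)=\pm[v(\xi\pm h,\ell)-v(\xi,\ell)]/h$ and
$D^2v=(D^+v-D^-v)/h$. Call $(\xi,\ell)$ a {\em continuation state} if
$0<\xi\le B$ and $D^-v(\xi,\ell)>c(\xi,\ell)$. All other points of
$h\mathbb Z\times\M$ are {\em dividend states}, and
\begin{equation}\label{div}
D^-v(\xi,\ell)\le c(\xi^+,\ell)\quad\text{at every dividend state.}
\end{equation}
For $z\ge0$ define the residual
\[
H(\xi,z,\ell,u)=\tfrac12\sg^2D^2v+b^+D^+v-b^-D^-v
+\sum_{\iota\in\M}q_{\ell\iota}v(\xi,\iota)-rv+f,
\]
where $v$ and its differences are evaluated at $(\xi,\ell)$, and
$b,\sg,f,q_{\ell\iota}$ at $(z,\ell,u)$.

Throughout, $h$ is small. The symbol $K$ denotes constants, and $\e_h$
denotes nonnegative functions of $h$ that tend to zero with $h$. Both may
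change from line to line. They depend only on the data, on $B$, and on the
horizon $T$ of Section~\ref{sec:comp}.

\begin{lem}\label{lem:disc}
The function $v$ is nondecreasing in $\xi$, and $0\le v\le C$, where $C$
depends only on the data and $B$. For $0<\xi\le B$,
\begin{equation}\label{super}
D^-v(\xi,\ell)\ge c(\xi,\ell),\qquad H(\xi,\xi,\ell,u)\le0\quad(u\in U).
\end{equation}
At each continuation state there is $u^*=u^*(\xi,\ell)$ with
$H(\xi,\xi,\ell,u^*)\ge-\e_h$.
\end{lem}

\begin{proof}
Write $\beta=(\Lambda+\omega)\Delta t^h$. Then $0\le\omega\le r^2\Delta t^h/2$
under (D1), and $\omega=0$ under (D2). Moreover,
\[
\beta P^uv+f\Delta t^h-v=\Delta t^h\big[H(\xi,\xi,\ell,u)+\omega P^uv\big].
\]
By \eqref{dpe}, $D^-v\ge c\ge0$ on $(0,B]$, so $v$ is nondecreasing and
nonnegative. The identity now gives \eqref{super}, and also
$H(\xi,\xi,\ell,u^*)\ge-\e_h\max v$ for a maximizer $u^*$ at a continuation
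state.

It remains to bound $v$. Let $k=1+\max_\ell c(0,\ell)$, and let $(\xi,\ell)$
maximize $v(\xi,\ell)-k\xi$ over the states of the chain. Then
$\max v\le v(\xi,\ell)+k(B+h)$, which suffices if $\xi=0$. Otherwise
$D^-v\ge k$ there, so $(\xi,\ell)$ is a continuation state by \eqref{div}.
Maximality also gives $D^+v\le k$, $D^2v\le0$, and
$\sum_\iota q_{\ell\iota}v(\xi,\iota)\le0$. Thus
$rv(\xi,\ell)\le kb+f+\e_h\max v$, and the bound follows.
\end{proof}

\section{Convergence of Numerical Approximation}\label{sec:conv}

Section~\ref{sec:interp} turns the difference operator into a differential
operator. Section~\ref{sec:comp} constructs the corresponding process and
applies It\^o's formula. Section~\ref{sec:value} deduces the theorem.

\subsection{Interpolation}\label{sec:interp}

Write $y\in\mathbb R$ as $y=\xi+(w-\frac12)h$, where $\xi\in h\mathbb Z$ and
$0\le w<1$. Suppressing the regime, define
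\begin{equation}\label{spline}
\phi(y)=v(\xi)+\tfrac h2\big[w^2D^+v(\xi)-(1-w)^2D^-v(\xi)\big].
\end{equation}

\begin{lem}\label{lem:spline}
The function $\phi$ is $C^1$, nondecreasing, and piecewise quadratic with
finitely many pieces. It takes values in $[0,C]$, vanishes on
$(-\infty,-h/2]$, and satisfies
\begin{equation}\label{order}
\phi(y-h)\le v(\xi)\le\phi(y+h),\qquad|\phi(y)-v(\xi)|\le h\phi'(y).
\end{equation}
For all real $b,\sg$ and all $\nu\ge0$,
\begin{equation}\label{identity}
\tfrac12(\sg^2+\delta)\phi''(y)+(b-\nu)\phi'(y)
=\big(\tfrac12\sg^2D^2v+b^+D^+v-(b^-+\nu)D^-v\big)(\xi),
\end{equation}
where $\phi''$ is taken right continuous and
$\delta=2h[(1-w)b^++w(b^-+\nu)]\ge0$.
\end{lem}

\begin{proof}
Differentiation gives
\begin{equation}\label{deriv}
\phi'(y)=wD^+v(\xi)+(1-w)D^-v(\xi),\qquad\phi''(y)=D^2v(\xi).
\end{equation}
At $\xi+h/2$ both adjacent pieces have value $[v(\xi)+v(\xi+h)]/2$ and slope
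$D^+v(\xi)$. Since $D^\pm v\ge0$, the first assertions and \eqref{order}
follow. For \eqref{identity}, substitute $D^+v=\phi'+(1-w)h\phi''$ and
$D^-v=\phi'-wh\phi''$.
\end{proof}

The next lemma serves only to include coefficients that are not Lipschitz. If
$b$ and $\sg$ are locally Lipschitz, it follows from Lemma~\ref{lem:disc} by
taking $z=\xi$ for $0<\xi\le B$.

\begin{lem}\label{lem:freeze}
Let $(\xi,\ell)\in h\mathbb Z\times\M$ and $x\in[0,B+2]$, with
$|x-\xi|\le2h^{1/6}$. One can choose $z=\xi$ or $z=x$, by a rule depending
only on $(\xi,\ell)$, so that $z\in[0,B+2]$ and, for all $u\in U$,
\begin{itemize}
\item[\rm(i)] $|b(z,\ell,u)-b(x,\ell,u)|+|\sg(z,\ell,u)-\sg(x,\ell,u)|\le K|x-\xi|$;
\item[\rm(ii)] $H(\xi,z,\ell,u)\le\e_h$ if $0<\xi\le B$;
\item[\rm(iii)] $H(\xi,z,\ell,u^*)\ge-\e_h$ if $(\xi,\ell)$ is a continuation state.
\end{itemize}
\end{lem}

\begin{proof}
If $\xi\notin(0,B]$, take $z=x$. By (H1), (H2), and compactness, there is
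$\rho\in(0,1)$ such that, for each $(\xi,\ell)\in[0,B]\times\M$, one of the
following holds on $[(\xi-\rho)^+,\xi+\rho]$: either $b$ and $\sg$ are
$\rho^{-1}$-Lipschitz for all $u$, or $\sg^2\ge\rho$ for all $u$. In the
first case take $z=\xi$.

Otherwise take $z=x$, and put $g=1+D^-v(\cdot,\ell)$. At dividend states,
$g\le K$. At a continuation state $\zeta\in[\xi,\xi+\rho]$,
Lemma~\ref{lem:disc} gives $D^2v\ge-K(1+D^+v)$. Hence
\[
g(\zeta)\le\max\{K,(1+Kh)g(\zeta+h)\}
\quad\text{for all nodes }\zeta\in[\xi,\xi+\rho].
\]
Since $0\le v\le C$, some node in $(\xi,\xi+\rho]$ has $g\le1+2C/\rho$.
Iterating from that node at most $1/h$ times gives $D^\pm v(\xi,\ell)\le K$.
Now let $\mu=\sg^2(x,\ell,u)/\sg^2(\xi,\ell,u)$, so that $|\mu-1|\le\e_h$. In
$H(\xi,x,\ell,u)-\mu H(\xi,\xi,\ell,u)$ the second differences cancel, and
the remaining terms are bounded in absolute value by $\e_h$, by uniform
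continuity. Lemma~\ref{lem:disc} gives (ii) and (iii).
\end{proof}

\subsection{A Companion of the Surplus Process}\label{sec:comp}

We use two classical facts. First, It\^o's formula holds for a real
semimartingale and a $C^1$ function with Lipschitz derivative
(\citealp[Chapter~IV, Theorem~71]{Protter}). Second, a stochastic
differential equation with bounded continuous coefficients has a weak
solution for every initial law (\citealp[Chapter~IV, Theorem~2.2]{IkedaW}).

Fix a horizon $T$, a level $R\le B+2$, an initial state $(x,\ell)$ with
$0<x<R$, and a sign $s=\pm1$. Let $N(t)$ count the regime switches, and put
$\kappa=r+\max\{|q_{\iota\iota}(z)|:\iota\in\M,\ 0\le z\le B+2\}$. The
companion of $X$ is
\begin{equation}\label{companion}
dY=\hat b\,dt+\hat\sg\,dW-dZ+sh(\kappa\,dt+dN),\qquad Y(0^-)=x-sh^{1/3},
\end{equation}
with $\hat b,\hat\sg$ specified below. The last term will absorb the
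difference between $\phi$ and $v$. We run both processes until
\[
\theta=T\wedge\inf\{t\ge0:X(t)\notin(0,R)\text{ or }
\Gamma(t)\notin(h^{1/2},h^{1/6})\},\qquad\Gamma=s(X-Y).
\]

The coefficients depend on sampled values, so that \eqref{companion} is an
explicit integral. Take $\eta\in(0,h]$ so small that $b$ and $\sg$ vary by at
most $h$ over distances $\eta$ in $[0,B+2]$. Sample $(X,Y)$ at time $0$, and
again whenever $\al$ switches or one of $X,Y$ has moved by at least $\eta$.
Let $(\bar X,\bar Y)$ be the latest sample. Write
$\bar Y=\xi+(w-\frac12)h$ as in \eqref{spline}. Before $\theta$ we have
\begin{equation}\label{near}
|\bar X-\xi|\le\Gamma+3h\le2\Gamma\le2h^{1/6},
\end{equation}
so Lemma~\ref{lem:freeze} assigns a point $z$ to $(\xi,\al)$ and $\bar X$.
With $b,\sg$ evaluated at $(z,\al(t),u(t))$ and $\delta$ as in
\eqref{identity}, set
\[
\hat b=b,\qquad\hat\sg=\pm\sqrt{\sg^2+\delta},\qquad
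H_t=H(\xi,z,\al(t),u(t)),
\]
taking the minus sign only when $\sg<0$. The policy and the parameter $\nu$
in $\delta$ are chosen in one of two ways, for the lower and the upper bound.
\begin{itemize}
\item[(L)] $s=-1$, $R<B$, $\nu=0$, and $\pi$ is any admissible policy.
\item[(U)] $s=1$, $x\le B$, $R=B+2$, and $dZ=\nu\,dt$. When $(\xi,\al)$ is a
continuation state, $u=u^*(\xi,\al)$ and $\nu=0$. When it is a dividend
state, $u$ is a fixed element of $U$ and $\nu=n$, a large constant.
\end{itemize}
In case (U) the controls are constant between samples. We therefore obtain
$(X,\al)$ by concatenating weak solutions, with switches generated by
independent exponential clocks. In both cases the integrands and switching
rates are bounded before $\theta$. So $X$ and $Y$ have left limits, and the
sampling times cannot accumulate.

\begin{lem}\label{lem:gap}
Let $F=\{\Gamma(\theta)\notin(h^{1/2},h^{1/6})\}$. In both cases,
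\[
EZ(\theta)\le K,\qquad P(F)\le K/|\log h|.
\]
\end{lem}

\begin{proof}
The first bound follows by taking expectations in \eqref{state}, since
$X(\theta)\ge0$. In particular, $E\int_0^\theta(1+\nu)\,dt\le K$. Also
$EN(\theta)\le\kappa T$.

The dividends cancel in $\Gamma$, so $d\Gamma=a_1\,dt+a_2\,dW-h\,dN$ and
$\Gamma(0)=h^{1/3}$. Before $\theta$ we have $\sqrt h\le\Gamma$, and so
$\sqrt\delta\le K\Gamma\sqrt{1+\nu}$. By Lemma~\ref{lem:freeze}(i),
\eqref{near}, and the choice of $\eta$,
\[
|a_1|\le K\Gamma,\qquad|a_2|\le K\Gamma\sqrt{1+\nu}.
\]
Thus the drift and the variance rate of $\log\Gamma$ are bounded by
$K(1+\nu)$. Its jumps occur at switches and have size at most
$|\log(1-\sqrt h)|\le1$. Hence $E|\log(\Gamma(\theta)/h^{1/3})|\le K$. On $F$
this absolute value is at least $\frac16|\log h|$, and Markov's inequality
applies.
\end{proof}

The only jumps of $\Gamma$ equal $-h$, so we also have
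\begin{equation}\label{band}
h\le\Gamma(t)\le h^{1/6},\qquad0\le t\le\theta.
\end{equation}

\begin{lem}\label{lem:ito}
In both cases, if $\eta$ is small enough (depending on $h$ and $n$),
\[
s\Big\{\phi(x-sh^{1/3},\ell)-J_\theta(x,\ell,\pi)
-E\Big[e^{-r\theta}\phi(Y(\theta),\al(\theta))
-\int_0^\theta e^{-rt}H_t\,dt\Big]\Big\}\le\e_h.
\]
\end{lem}

\begin{proof}
Let $m(t)=\int_0^1\phi'(Y(t)+a\Delta Z(t),\al(t))\,da$, where $\Delta Z(t)$
is the jump of $Z$. Apply It\^o's formula between switches. If a switch and a
dividend coincide, account for the switch first. This gives
\begin{equation}\label{ito}
\begin{split}
\phi(x-sh^{1/3},\ell)=E\Big[&e^{-r\theta}\phi(Y(\theta),\al(\theta))
-\int_0^\theta e^{-rt}G_t(Y(t))\,dt\\
&+\int_{[0,\theta]}e^{-rt}m(t)\,(dZ-\nu\,dt)\Big],
\end{split}
\end{equation}
where, with $\phi,\phi',\phi''$ evaluated at $(y,\al(t))$ unless indicated,
\[
G_t(y)=\tfrac12\hat\sg^2\phi''+(\hat b-\nu+s\kappa h)\phi'-r\phi
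+\sum_{\iota\ne\al}q_{\al\iota}(X(t))\big[\phi(y+sh,\iota)-\phi\big].
\]

First, replacing $G_t(Y)$ by $G_t(\bar Y)$ changes \eqref{ito} by $O(\eta)$,
for fixed $h$ and $n$. This is clear for the terms in $\phi$ and $\phi'$,
which are Lipschitz. The term in $\phi''$ changes only when $|Y-y_0|\le\eta$
for one of the finitely many break points $y_0$ of the spline. Choose $\psi$
with $\psi''=I_{[y_0-\eta,y_0+\eta]}$ and $|\psi'|\le\eta$. It\^o's formula
for $\psi(Y)$ gives the required bound:
\[
\tfrac12E\int_0^\theta\hat\sg^2I_{\{|Y-y_0|\le\eta\}}\,dt
\le\eta\,E\big[|Y(\theta)-Y(0^-)|+K+Z(\theta)+hN(\theta)\big]\le K\eta.
\]

Next, moving the argument of $q_{\al\iota}$ and $f$ between $X(t)$ and $z$
costs at most $\e_h$, since $\phi$ is bounded. By \eqref{identity}, the
quantity $G_t(\bar Y)-H_t+f(X,\al,u)+\nu D^-v(\xi,\al)$ is therefore within
$\e_h$ of
\[
s\kappa h\phi'(\bar Y,\al)-(r-q_{\al\al}(z))\big[\phi(\bar Y,\al)-v(\xi,\al)\big]
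+\sum_{\iota\ne\al}q_{\al\iota}(z)\big[\phi(\bar Y+sh,\iota)-v(\xi,\iota)\big].
\]
By \eqref{order}, $s$ times this expression is nonnegative. Hence
\begin{equation}\label{gen}
-sG_t(\bar Y)\le s\big[f(X,\al,u)-H_t+\nu D^-v(\xi,\al)\big]+\e_h.
\end{equation}

Finally, consider the dividends. In case (U) the last integral in
\eqref{ito} vanishes, and \eqref{div} gives
$\nu D^-v(\xi,\al)\,dt\le(c(X,\al)+\e_h)\,dZ$. In case (L), $\nu=0$. By
\eqref{band}, the points at which $m(t)$ evaluates $\phi'$ lie in
$[h,X(t^-)+h^{1/6}]$. For small $h$ we have $R+2h^{1/6}\le B$, so
\eqref{deriv} and \eqref{super} give
\[
m(t)\ge c(X(t^-)+2h^{1/6},\al(t))\ge c(X(t^-),\al(t))-\e_h.
\]
Insert these bounds and \eqref{gen} into $s$ times \eqref{ito}, and use
$EZ(\theta)\le K$.
\end{proof}

\subsection{Convergence of Value Functions}\label{sec:value}

\begin{prop}\label{prop:bounds}
{\rm(i)} Let $0<x<R<B$, let $\pi$ be admissible, and put
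$\theta_0=T\wedge\inf\{t\ge0:X(t)\notin(0,R)\}$. Then
$\liminf_{h\to0}\phi(x+h^{1/3},\ell)\ge J_{\theta_0}(x,\ell,\pi)$.

{\rm(ii)} If $0<x\le B$, then
$\limsup_{h\to0}\phi(x-h^{1/3},\ell)\le V(x,\ell)$.
\end{prop}

\begin{proof}
(i) Use case (L). Before $\theta$ we have $h\le\bar Y\le R+h^{1/6}$, so
$0<\xi\le B$ and $H_t\le\e_h$. Since $\phi\ge0$, Lemma~\ref{lem:ito} gives
$\phi(x+h^{1/3},\ell)\ge J_\theta-\e_h$. Outside $F$ we have
$\theta=\theta_0$. The total absolute payoff of $\pi$ is an integrable random
variable that does not depend on $h$, and $P(F)\to0$. Hence
$J_\theta\to J_{\theta_0}$.

(ii) Use case (U). Paying out the remaining surplus at $\theta$ would
complete $\pi$ to an admissible policy and add a nonnegative reward. Thus
$J_\theta\le V(x,\ell)$. The expected time spent at dividend states is
$EZ(\theta)/n\le K/n$. There $|H_t|\le M_h$, a constant independent of $n$
and $\eta$. At continuation states $-H_t\le\e_h$.

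It remains to bound the terminal term. If $X(\theta)=0$, it vanishes, because
$Y(\theta)\le-h$ by \eqref{band}. Whenever $X\ge B+1$ before $\theta$, the
pair $(\xi,\al)$ is a dividend state. So It\^o's formula for
$((X-B-1)^+)^2$, with the nonpositive dividend term discarded, gives
$P(X(\theta)=B+2)\le K/n$. The only other possibilities are $\theta=T$ and
the event $F$. Lemmas~\ref{lem:gap} and~\ref{lem:ito} now give
\[
\phi(x-h^{1/3},\ell)\le V(x,\ell)+\e_h+\frac{KM_h}n
+C\Big(\frac Kn+e^{-rT}+\frac K{|\log h|}\Big).
\]
Let $n\to\infty$, then $h\to0$, and then $T\to\infty$.
\end{proof}

\begin{thm}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and discount the chain as in {\rm(D1)} or
{\rm(D2)}. Suppose that $V(\cdot,\ell)$ is finite and continuous at $x>0$,
and let $x_h\in h\mathbb Z$ tend to $x$. Then
\[
\lim_{B\to\infty}\ \limsup_{h\to0}\ \big|V_B^h(x_h,\ell)-V(x,\ell)\big|=0.
\]
Suppose in addition that, for some $R>x$, the values $V(y,\ell)$ with $y<x$
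are unchanged when only policies keeping $X<R$ are allowed. Then
$V_B^h(x_h,\ell)\to V(x,\ell)$ as $h\to0$ for every fixed $B>R$.
\end{thm}

\begin{proof}
Let $0<y<x<y'\le B$. For small $h$, monotonicity and \eqref{order} give
\[
\phi(y+h^{1/3},\ell)\le V_B^h(x_h,\ell)\le\phi(y'-h^{1/3},\ell).
\]
Proposition~\ref{prop:bounds}(ii), with $y'\downarrow x$, yields
$\limsup_{h\to0}V_B^h(x_h,\ell)\le V(x,\ell)$ for every $B>x$.

Given $\gamma>0$, choose $y<x$ and $\pi$ with
$J_\tau(y,\ell,\pi)>V(x,\ell)-\gamma$. By dominated convergence, the same
inequality holds for $J_{\theta_0}$ when $T$ and $R>x$ are large.
Proposition~\ref{prop:bounds}(i) then yields
$\liminf_{h\to0}V_B^h(x_h,\ell)\ge V(x,\ell)-\gamma$ for every $B>R$. This
proves the first assertion. Under the additional hypothesis, one $R$ serves
for all $\gamma$, which proves the second.
\end{proof}

\section{Examples}\label{sec:exm}

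\begin{exm}
In the proportional and excess-of-loss models of \citet[Section~5]{JYZ}, the
coefficients $b$ and $\sg$ are continuous in $u$ and independent of $x$,
$f=0$, and $c$ equals $1$ or $e^{-x}$. So (H1) and (H2) hold. Both $b$ and
$\sg$ vanish at $u=0$, and therefore $\sup\Delta t^h$ does not tend to zero.
Theorem~\ref{thm:main} still applies, with (D2), at every continuity point of
$V$. If a barrier policy is optimal, any fixed $B$ above $x$ and the barriers
suffices.
\end{exm}

\begin{exm}\label{exm:fail}
The theorem is false without (H2). Take one regime, one control, $b=f=1$, and
$c=0$. By cutting sufficiently narrow notches in the graph of
$\min\{\sqrt x,1\}$, we obtain a bounded continuous function $\sg^2$ on
$[0,\infty)$ that is positive and locally Lipschitz on $(0,\infty)$, with
\[
\int_0^1\sg^{-2}(x)\,dx<\infty,\qquad\sg^2(2^{-j})=8^{-j}\quad(j\ge1).
\]
Equation \eqref{state} has a pathwise unique solution up to ruin. Dividends
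earn nothing and only hasten ruin, so $V(x)=(1-E_xe^{-r\tau})/r$, where
$\tau$ is the ruin time without dividends. Near $0$ the scale density is
bounded and the speed density is integrable, so $0$ is a regular boundary
point. Hence $V<1/r$, and $V$ is continuous on $[0,\infty)$ with $V(0)=0$.

For the chain, $\Delta t^h\le h$, so both (D1) and (D2) are available. Let
$B$ be an integer and $h=2^{-j}$. At the node $\xi=h$ we have
$\lambda^-=h/2$. Inequality \eqref{super}, whose proof did not use (H2),
reads
\[
\lambda^+[v(2h)-v(h)]-(r+h/2)v(h)+1\le0.
\]
By monotonicity, $V_B^h\ge1/(r+h/2)$ at every positive node. Along these
meshes $\liminf V_B^h(x_h)\ge1/r>V(x)$, however large $B$ is. For a related
failure of exit times to converge, with other chains, see
\citet[Section~4]{KruseU}.
\end{exm}

\section{Further Remark}\label{sec:rmk}

The singular control causes little trouble in this proof because the surplus
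and its companion pay the same dividends. These cancel in the difference
$\Gamma$, and the bound $EZ(\theta)\le K$ takes the place of tightness. The
identity \eqref{identity} is particular to one space dimension and to the
upwind chain, which is the setting of \cite{JYZ}. We make no claim about
other locally consistent chains or about weak convergence of the controlled
processes.

\end{document}
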